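# Sharp Limits on the Equivalence of Empirical and True CDF Transforms in Kernel Regression with Step-Function Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (2012) showed that a kernel regression estimator with one fixed smooth response function has the same asymptotic distribution under the empirical and the true CDF transforms. We determine how far this extends when each transformed response is divided into $p$ cells and all statistics of the cell labels in the kernel window are considered. The data are IID. Their copula density is bounded away from zero and infinity, Hölder of order $\beta\in(0,1]$ in the responses, and Lipschitz in the covariate. For bandwidths with $h\to0$ and $nh^4\to\infty$, the two transforms are equivalent in total variation for all such distributions if and only if $p=o(h^{-\gamma})$, where $\gamma=\min\{2,1/(2-2\beta)\}$. For $\beta>3/4$, we find the exact limiting distance and show that randomized ranks allow more cells. For $\beta\le3/4$, no procedure improves the exponent.

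**Keywords:** kernel regression estimator, empirical CDF, total variation distance, lower bound

## 1 Introduction, Literature Review and Objectives

Let $(X_i,Y_i,Z_i)$, $i=1,\ldots,n$, be IID with continuous marginal CDF's $F_X,F_Y,F_Z$ and empirical CDF's $\hat F_X,\hat F_Y,\hat F_Z$. Given functions $g$ and $\lambda$, the quantity
$$g_1(u_0)=E[g(F_X(X),F_Y(Y))\mid\lambda(F_Z(Z))=u_0]$$
can be estimated, with kernel $k$ and bandwidth $h$, by
$$\hat g_1(u_0)=\sum_{i=1}^n\hat\omega_i\,g(\hat F_X(X_i),\hat F_Y(Y_i)),\qquad \hat\omega_i=\frac{k([u_0-\lambda(\hat F_Z(Z_i))]/h)}{\sum_jk([u_0-\lambda(\hat F_Z(Z_j))]/h)}.\tag{1}$$
Write $\tilde g_1(u_0)$ and $\tilde\omega_i$ for the versions that use the three true CDF's. Huang (2012) [10] showed that $\hat g_1(u_0)$ and $\tilde g_1(u_0)$ share their asymptotic distribution. The conditions there include a fixed $g$ with three bounded derivatives, $nh^4\to\infty$ and $nh^5=O(1)$.

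That study was motivated by the conditional independence test in Huang (2010) [9]. The test statistic is a nonlinear function of many estimators of the form (1), in which $g$ runs over products of basis functions, and the number of basis functions grows with $n$. A result for one fixed $g$ does not say how large the basis may be before the two transforms can be told apart. We answer this question for the basis of indicators of $p$ equal intervals.

Several earlier results are related. Stute (1984) [14] proved asymptotic normality when only the covariate is transformed. Radulović, Wegkamp and Zhao (2017) [12] obtained weak limits for rank statistics indexed by fixed classes of functions. Bugni, Canay and Kim (2026) [3] gave total variation approximations for the responses in a window, without transforming them by empirical CDF's.

The closest results concern independent $X$, $Y$ and $Z$. Our problem then reduces to comparing $m$ draws with and without replacement from $n$ balls of $p$ colours. Stam (1978) [13] showed that the relative entropy is of order $pm^2/n^2$ for $2\le m\le n/2$; see also Diaconis and Freedman (1980) [4] and Johnson, Gavalakis and Kontoyiannis (2024) [11]. When the variables are dependent, the ranks in a window are no longer a simple random sample, and these results do not apply.

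We show that two obstructions govern the problem in general. The first is the effect of sampling without replacement, which appears when $p$ is of order $h^{-2}$. The second comes from roughness of the copula density and affects every procedure. Matching upper bounds show that there is no other obstruction under the assumptions below.

## 2 Approach and Main Results

Let $(U_i,V_i,W_i)=(F_X(X_i),F_Y(Y_i),F_Z(Z_i))$. For $p\ge2$, let $J_a=((a-1)/p,a/p]$, and call $a$ the label of any point of $J_a$. Three pairs of labels will be compared.

- $(A_i,B_i)$ are the labels of $U_i$ and $V_i$.
- $(\hat A_i,\hat B_i)$ are the labels of $\hat F_X(X_i)$ and $\hat F_Y(Y_i)$.
- $(A_i^*,B_i^*)$ are the labels of the randomized ranks of Bell and Doksum (1965) [2]. The $j$-th smallest $X_i$ is replaced by the $j$-th smallest of $n$ auxiliary independent uniform variables, and the same is done independently for the $Y_i$'s.

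The window is $K=\{1\le j\le n:|u_0-\lambda(j/n)|\le h\}$. Let $S$, $\hat S$ and $S^*$ list the three kinds of label pairs for the observations whose $Z$-ranks lie in $K$, in increasing order of $Z$. Every estimator (1) with $g$ constant on the rectangles $J_a\times J_b$ is a function of $\hat S$.

Our approach is to study the total variation distance $d_{TV}(\hat S,S)$ between the laws of the lists. This treats all such estimators, and all functions of them, at once. The weights $\hat\omega_i$ are the same on both sides of this comparison. Theorems 2(b) and 3(b) also compare (1) directly with $\tilde g_1$.

The following assumptions are used, where $L\ge2$ and $0\le\beta\le1$.

- **(A1)** $(U_1,V_1,W_1)$ has a density $c$ with $1/L\le c\le L$.
- **(A2)** $c(u,v,w)$ is Hölder of order $\beta$ in $u$ and in $v$, and Lipschitz in $w$, with constant $L$. For $\beta=0$, no continuity in $(u,v)$ is required.
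- **(A3)** $k$ is a continuous probability density supported on $[-1,1]$. $\lambda'$ is continuous and nonzero on $[0,1]$, and $u_0=\lambda(w_0)$ with $0<w_0<1$. Also $h\to0$ and $nh\to\infty$.

Put
$$m=|K|,\qquad\theta=m/n,\qquad q=\min(p,\sqrt n),\qquad\rho=\sqrt\theta\,q^{1-\beta}.$$
Under (A3), $\theta\sim2h/|\lambda'(w_0)|$, $\max_i\hat\omega_i=O(1/m)$ and $m\sum_i\hat\omega_i^2\to2\int k^2$. The last two relations hold in probability for the $\tilde\omega_i$'s.

**Theorem 1** *Assume (A1) and (A2), and let $K$ be any nonempty nonrandom set of ranks. There is a constant $C$, depending only on $L$, such that*

*(a) $d_{TV}(\hat S,S)\le C(\theta\sqrt p+\rho)$ if $p\le m$;*

*(b) $d_{TV}(S^*,S)\le C\rho$ for every $p$.*

*Both bounds remain valid when $(Z_1,\ldots,Z_n)$ is appended to the lists.*

Since $K$ may be a union of windows, Theorem 1 applies to the statistic of [9] with an indicator basis and a compactly supported kernel. Letting $p=2^l\to\infty$ in (b) gives the bound $C(\theta n^{1-\beta})^{1/2}$ for the ungrouped randomized ranks, which covers every measurable $g$.

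For the next result, let $I_X=\int(\int c(u,v,w_0)dv)^2du$ and $I_Y=\int(\int c(u,v,w_0)du)^2dv$. Let $e(a)$ be the $a$-th unit vector in $\mathbb R^p$ and $\Pi(w)=E[e(A_1)\mid W_1=w]$. The coordinates of $\sum_i\hat\omega_ie(\hat A_i)$ are $p$ estimators of the form (1). Their standardized squared stochastic error is
$$\hat Q=\sqrt p\left(\frac{|\sum_i\hat\omega_i\{e(\hat A_i)-\Pi(W_i)\}|^2}{\sum_i\hat\omega_i^2}-1\right),$$
where $|\cdot|$ is the Euclidean norm. Define $\tilde Q$ in the same way from $\tilde\omega_i$ and $A_i$.

**Theorem 2** *Assume (A1)–(A3) with $\beta>3/4$. Suppose that $nh^3\to\infty$ and $\theta^2p\to\tau\in[0,\infty]$.*

*(a) With $\Phi$ the standard normal CDF,*
$$d_{TV}(\hat S,S)\to2\Phi\left(\sqrt{\tau(I_X+I_Y)/8}\right)-1.$$

*(b) If $0<\tau<\infty$, then, in distribution,*
$$\tilde Q\to N(0,2I_X),\qquad\hat Q\to N\left(-\frac{\sqrt\tau\,I_X}{2\int k^2},\,2I_X\right).$$

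**Theorem 3** *Assume (A3) and $0<\beta<1$. There is one distribution satisfying (A1) and (A2), with $X$ and $Y$ conditionally independent given $Z$, for which (a) and (b) hold.*

*(a) If $\liminf\rho>0$, then $\liminf d_{TV}(\hat S,S)>0$.*

*(b) If $\rho\to\infty$, there are functions $g$, depending on $n$, bounded by one and constant on each $J_a\times J_b$, such that*
$$\sqrt{nh}\,(\tilde g_1(u_0)-g_1(u_0))=O_p(1),\qquad\sqrt{nh}\,|\hat g_1(u_0)-g_1(u_0)|\to\infty\ \text{ in probability}.$$

*(c) If $\rho\to\infty$, then every sequence $S'$ of possibly randomized statistics of the data satisfies $\sup d_{TV}(S',S)\to1$. The supremum is over distributions with continuous marginals satisfying (A1), (A2) and conditional independence.*

**Corollary 1** *Assume (A3), $nh^4\to\infty$ and $0<\beta\le1$. Let $\gamma=\min\{2,1/(2-2\beta)\}$. Then $d_{TV}(\hat S,S)\to0$ for every distribution satisfying (A1) and (A2) if and only if $p=o(h^{-\gamma})$. If $\beta\le3/4$ and $ph^\gamma\to\infty$, every procedure fails in the sense of Theorem 3(c).*

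Sufficiency follows from Theorem 1(a). For necessity, pass to a subsequence on which $ph^\gamma$ has a positive, possibly infinite, limit. If $\beta>3/4$, apply Theorem 2. If $\beta\le3/4$, then $h^{-\gamma}=o(\sqrt n)$ and $\rho\asymp(qh^\gamma)^{1-\beta}$, so Theorem 3 gives the remaining claims.

For $h=n^{-1/5}$, the critical orders of $p$ are as follows.

| Smoothness | Empirical CDF's | Best procedure |
|---|---|---|
| $0<\beta\le3/4$ | $n^{1/(10-10\beta)}$ | $n^{1/(10-10\beta)}$ |
| $3/4<\beta<4/5$ | $n^{2/5}$ | $n^{1/(10-10\beta)}$ |
| $4/5<\beta\le1$ | $n^{2/5}$ | no restriction |

## 3 Proof of Theorem 1

We replace the labels of one response at a time. Section 3.1 shows that successive labels nearly follow a weighted urn rule. Sections 3.2 and 3.3 use this rule to prove (a) and (b).

In this section, constants depend only on $L$. Since $\rho\ge\sqrt\theta$, we may assume that $\theta$ is below a small constant, and hence that $n$ is large. For later use, we allow any cells $J_a=(t_{a-1},t_a]$ with lengths $\ell(a)\in[1/(2p),2/p]$.

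We will use the following standard bound. Consider two laws of $(\mathcal T,a_1,\ldots,a_m)$ with the same marginal for $\mathcal T$. Under the first, let $\nu_i$ be the distribution of $a_i$ given a $\sigma$-field containing $(\mathcal T,a_1,\ldots,a_{i-1})$. Under the second, let $\mu_i$ be its distribution given $(\mathcal T,a_1,\ldots,a_{i-1})$. Pinsker's inequality, the chain rule for relative entropy, convexity and the chi-square bound give
$$2d_{TV}^2\le\sum_{i=1}^mE\sum_a\frac{(\nu_i(a)-\mu_i(a))^2}{\mu_i(a)},\tag{2}$$
with expectation under the first law. Throughout, $0/0=0$.

### 3.1 Conditional probability calculation

The first lemma is close to the comparisons of permutation mixtures in Greenshtein and Ritov (2009) [5] and Han and Niles-Weed (2024) [8, Theorem 1.6]. Its proof uses the decomposition into a common component and a remainder from Balle, Bell, Gascón and Nissim (2019) [1].

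**Lemma 1** *Let $U_1,\ldots,U_N$, $N\ge2$, be independent with densities $1/L\le f_j\le L$ on $[0,1]$. Let $\mathcal U$ be their unordered set, $s=\sum_jf_j$, and $P_j(x)=P(U_j=x\mid\mathcal U)$. Then $P_j(x)\le L^4/N$ and*
$$E\sum_{x\in\mathcal U}\left(P_1(x)-\frac{f_1(x)}{s(x)}\right)^2\le\frac C{N^2}.$$

*Proof.* Exchanging the indices assigned to two points changes the likelihood by a factor of at most $L^4$. Thus $P_j(x)\le L^4P_j(y)$ for $x,y\in\mathcal U$, which gives the first claim.

Put $b_j=P_j/f_j$. Since $\sum_jf_jb_j=1$ on $\mathcal U$,
$$P_1-f_1/s=f_1\sum_j(f_j/s)(b_1-b_j).$$
By Jensen's inequality, it suffices to show $E\sum_x(b_1-b_j)^2\le C/N^2$ for each $j$. Take $j=2$ and $\psi(x,\mathcal U)=b_1(x)-b_2(x)$. Let $E_0$ denote expectation when $U_1$ and $U_2$ are instead uniform. By symmetry of these two variables under $E_0$,
$$E\sum_x\psi^2=E\frac{\psi(U_1,\mathcal U)}{f_1(U_1)}-E\frac{\psi(U_2,\mathcal U)}{f_2(U_2)}=E_0[\psi(U_1,\mathcal U)(f_2-f_1)(U_2)].\tag{3}$$

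Generate each $U_l$, $l\ge3$, from the uniform density with probability $1/L$, and from $(f_l-1/L)/(1-1/L)$ otherwise. Let $n_0$ be the number of uniform choices. Condition on $U_1$, the choices, the values from the second components, and the unordered set formed by $U_2$ and the $n_0$ uniform values.

This conditioning determines $\psi(U_1,\mathcal U)$. The conditional mean of $(f_2-f_1)(U_2)$ is the average of $f_2-f_1$ over $n_0+1$ independent uniform points. Its second moment is at most $L^2E(n_0+1)^{-1}\le L^3/(N-1)$. Also,
$$E_0\psi(U_1,\mathcal U)^2\le L^2E\psi(U_1,\mathcal U)^2\le L^6N^{-1}E\sum_x\psi^2.$$
The Cauchy–Schwarz inequality in (3) now gives $E\sum_x\psi^2\le L^9/(N(N-1))$. ∎

Let $\mathcal T$ consist of all the $(V_j,W_j)$'s. Renumber the observations, using only the $W_j$'s, so that the window has indices $1,\ldots,m$ in increasing order of $Z$. Given $\mathcal T$, the $U_j$'s are independent. Their densities $f_j$ lie between $L^{-2}$ and $L^2$ and have Hölder constant at most $L^2$. Put
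$$\pi_j(a)=\int_{J_a}f_j,\qquad\sigma_i(a)=\sum_{j=i}^n\pi_j(a).$$
In the original numbering, $\sigma_1(a)$ is a sum of IID variables bounded by $C/p$ with mean $\ell(a)$. Hence
$$E(\sigma_1(a)-n\ell(a))^2\le Cn/p^2.\tag{4}$$

Let $A'_j$ stand for either $\hat A_j$ or $A_j^*$. In both cases, the smallest $r(1)$ of the $U_j$'s receive label 1, the next $r(2)$ receive label 2, and so on. For $\hat A$, we have $r(1)+\cdots+r(a)=\lfloor nt_a\rfloor$. For $A^*$, the vector $r$ is multinomial$(n,\ell)$ and independent of the data.

Let $\hat G$ be the empirical CDF of the $U_j$'s, and
$$D=\sup_u|\hat G(u)-u|+\max_a|n^{-1}(r(1)+\cdots+r(a))-t_a|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $ED^4\le Cn^{-2}$.

Let $\mathcal G_i$ be generated by $\mathcal T$, $r$, $U_1,\ldots,U_{i-1}$ and the unordered set $\{U_i,\ldots,U_n\}$. These $\sigma$-fields increase, and $A_i'$ is $\mathcal G_{i+1}$-measurable. Define
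$$N_i=\sum_{j<i}e(A_j'),\qquad r_i=r-N_i,\qquad\nu_i(a)=P(A_i'=a\mid\mathcal G_i).$$

**Lemma 2** *For $i\le m$, we have $\nu_i(a)\le Cr_i(a)/n$ and*
$$\nu_i(a)=\frac{\pi_i(a)r_i(a)}{\sigma_i(a)}+R_i(a),\qquad E\sum_a\frac{nR_i(a)^2}{r_i(a)}\le\frac{Cq^{2-2\beta}}n.\tag{5}$$

*Proof.* Apply Lemma 1, with $L^2$ for $L$, to $U_i,\ldots,U_n$ given $\mathcal T$. The first claim is immediate. Put $s=\sum_{j\ge i}f_j$ and $\psi=nf_i/s$. The size and the Hölder constant of $\psi$ are at most $C$, and
$$\nu_i(a)=\sum_{j\ge i}\{\psi(U_j)/n+\epsilon_j\}1\{A_j'=a\},\qquad E\sum_{j\ge i}\epsilon_j^2\le C/n^2.$$
The sum for $\nu_i(a)$ has $r_i(a)$ terms. By the Cauchy–Schwarz inequality, the $\epsilon_j$'s contribute at most $C/n$ to the expectation in (5).

The number $\psi_a=n\pi_i(a)/\sigma_i(a)$ is the average of $\psi$ over $J_a$ with weight $s$. It remains to bound the contribution of
$$\Gamma_a'=\frac1n\sum_{j\ge i}(\psi(U_j)-\psi_a)1\{A_j'=a\}.$$
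If $A_j'=a$, then $U_j$ is within $D$ of $J_a$, so $|\psi(U_j)-\psi_a|\le C(1/p+D)^\beta$. Therefore
$$\sum_an\Gamma_a'^2/r_i(a)\le C(1/p+D)^{2\beta}.\tag{6}$$
This proves (5) when $p\ge\sqrt n$.

Now let $p<\sqrt n$, and define $\Gamma_a$ by using $A_j$ in place of $A'_j$. Given $\mathcal T$, it has mean zero and variance at most $Cp^{-1-2\beta}/n$. The sets $\{j:A_j\le a\}$ and $\{j:A_j'\le a\}$ are nested, and their sizes differ by at most $nD$. Thus
$$|\Gamma_a'-\Gamma_a|\le CD(1/p+D)^\beta,\qquad E\Gamma_a'^2\le Cp^{-2\beta}/n.$$

Given $r$, the first claim shows that $N_i(a)$ is dominated by a binomial variable with mean at most $C\theta r(a)\le r(a)/4$. Chernoff bounds for $r(a)$ and $N_i(a)$ give $\min_ar_i(a)\ge n/(8p)$, except with probability $Cpe^{-\sqrt n/C}$. On this event, the contribution to (5) is at most $8p\sum_aE\Gamma_a'^2\le Cp^{2-2\beta}/n$. On its complement, use (6). ∎

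### 3.2 Distance calculation for $\hat S$

Here $r_i(a)\le3n/p$ and $|r(a)-n\ell(a)|\le1$. Put $M_i=N_i-\sum_{j<i}\pi_j$, so that $r_i-\sigma_i=r-\sigma_1-M_i$. Since $\pi_i(a)/\sigma_i(a)\le C/n$, (4) and (5) give
$$\nu_i(a)-\pi_i(a)=-\frac{\pi_i(a)}{\sigma_i(a)}M_i(a)+R_i'(a),\qquad pE|R_i'|^2\le C\delta^2,\tag{7}$$
where $\delta^2=q^{2-2\beta}/n+p^2/n^2$.

Let $x_i=(pE|\nu_i-\pi_i|^2)^{1/2}$. The martingale $\sum_{j<i}(e(\hat A_j)-\nu_j)$ has second moment at most $m$, so
$$(pE|M_i|^2)^{1/2}\le\sqrt{mp}+\sum_{j<i}x_j.$$
By (7), $x_i\le C(\delta+\sqrt{mp}/n)+Cn^{-1}\sum_{j<i}x_j$. The discrete Gronwall inequality yields
$$x_i^2\le C(\delta^2+mp/n^2),\qquad E|M_i|^2\le C(m+m^2\delta^2/p).\tag{8}$$

Apply (2) with $\mu_i(a)=\pi_i(a)\ge1/(Cp)$. Since $p\le m$, the laws of $(\mathcal T,\hat A_1,\ldots,\hat A_m)$ and $(\mathcal T,A_1,\ldots,A_m)$ are within $C(\rho+\theta\sqrt p)$.

The $\hat B_j$'s are functions of $\mathcal T$, so the same bound holds between $(W,\hat A,\hat B)$ and $(W,A,\hat B)$. Conditioning instead on all the $(U_j,W_j)$'s gives it between $(W,A,\hat B)$ and $(W,A,B)$. As $Z_j$ is almost surely a function of $W_j$, (a) follows.

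### 3.3 Distance calculation for $S^*$

Put $\bar\sigma_i=n\ell-\sum_{j<i}\pi_j$ and $y_i(a)=\pi_i(a)/\bar\sigma_{i+1}(a)$. For $i\le m$, we have $1/(Cn)\le y_i(a)\le C/n$.

Given $(\mathcal T,r)$, take an urn with $r(a)$ balls of colour $a$. At step $i$, remove one ball, giving each ball of colour $a$ weight $y_i(a)$. Call the resulting colours $A_i^\dagger$. We compare this sequence with both $A^*$ and $A$.

After the history $A^*_1,\ldots,A^*_{i-1}$, the urn's next draw has distribution $\mu/y_+$, where $\mu(a)=r_i(a)y_i(a)$ and $y_+=\sum_a\mu(a)\le C$. Expanding the squares gives
$$\sum_a\frac{(\nu_i-\mu/y_+)^2}{\mu/y_+}=y_+\sum_a\frac{(\nu_i-\mu)^2}{\mu}-(1-y_+)^2.\tag{9}$$
Moreover,
$$|y_i(a)-\pi_i(a)/\sigma_i(a)|\le Cpn^{-2}\{|\sigma_1(a)-n\ell(a)|+1/p\}.$$
Use (4), (5), $r_i\le r$ and the independence of $r$ and $\mathcal T$. They show that (9) has expectation at most $Cq^{2-2\beta}/n$. By (2), applied with $(\mathcal T,r)$ in place of $\mathcal T$, the distance between $(\mathcal T,A^*)$ and $(\mathcal T,A^\dagger)$ is at most $C\rho$.

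Next condition on $\mathcal T$ only. Suppose that before step $i$ the urn holds $N=n-i+1$ IID colours from $\bar\sigma_i/N$, as it does for $i=1$. List the drawn colour first and the others in random order. The probability of $(a_1,\ldots,a_N)$ is
$$\frac{Ny_i(a_1)}{y_+}\prod_{l=1}^N\frac{\bar\sigma_i(a_l)}N,\qquad y_+=\sum_ly_i(a_l).$$
Compare this with the product law $\pi_i(a_1)\prod_{l\ge2}\{\bar\sigma_{i+1}(a_l)/(N-1)\}$. Since $\bar\sigma_i=(1+y_i)\bar\sigma_{i+1}$, the ratio of the latter to the former is
$$\left(\frac N{N-1}\right)^{N-1}\frac{y_+}{\prod_l(1+y_i(a_l))}=y_+e^{1-y_+}\{1+O(1/n)\}.$$

Now $Ey_+=1+O(1/n)$, $Var(y_+)\le C/n$, and $|y_+e^{1-y_+}-1|\le C(y_+-1)^2$. The two laws are therefore within $C/n$. Under the product law, the remaining urn has the form required for step $i+1$. Iterating, $(\mathcal T,A^\dagger)$ and $(\mathcal T,A)$ are within $C\theta\le C\rho$.

Replacing the two responses in turn, as in Section 3.2, proves (b). ∎

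## 4 Proof of Theorem 2

If $\tau<\infty$, then $p/m=O(1/(n\theta^3))\to0$ and $\rho^2=O(\theta^{4\beta-3})\to0$. Thus Theorem 1 settles $\tau=0$.

We will treat $0<\tau<\infty$ for any cells with $\max_a|p\ell(a)-1|\to0$. This also settles $\tau=\infty$. Indeed, for any finite $\tau'>0$ we can then merge the cells into $\lceil\tau'/\theta^2\rceil$ asymptotically equal ones. Merging cannot increase the distance, and $\tau'$ is arbitrary.

From now on, $p\asymp\theta^{-2}$. Hence $p/n\asymp\sqrt p/m$, $m\delta^2\to0$, and $E|M_i|^2\le Cm$ by (8).

### 4.1 A limit theorem for quadratic forms

The following lemma uses the martingale method of Hall (1984) [6].

**Lemma 3** *Let $x_1,\ldots,x_m$ be independent, and let $x_j$ determine labels with $P(A_j=a,B_j=b)\le C/p^2$, where $p\to\infty$ and $p\le m$. For $j<i$, suppose that $\eta_{ij}=\eta_{ij}(x_i,x_j)$ has mean zero given either argument and*
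$$|\eta_{ij}|\le C\sqrt p\,m^{-1}(1\{A_i=A_j\}+1\{B_i=B_j\}+1/p).$$
*Put $\Delta_i=\sum_{j<i}\eta_{ij}$. If $\sum_{j<i}E\eta_{ij}^2\to v$, then $\sum_i\Delta_i\to N(0,v)$ in distribution and $\sum_i\Delta_i^2\to v$ in probability.*

*Proof.* Given $x_i$, the $\eta_{ij}$'s are independent, with second moments $O(m^{-2})$ and fourth moments $O(pm^{-4})$. Thus $\sum_iE\Delta_i^4=O(1/m)$.

The sum of the conditional variances of the martingale differences $\Delta_i$ is $\sum_{j,l}G_{jl}$, where
$$G_{jl}=\sum_{i>\max(j,l)}E(\eta_{ij}\eta_{il}\mid x_j,x_l),\qquad|G_{jl}|\le\frac Cm(1\{A_j=A_l\}+1\{B_j=B_l\}+1/p).$$
The diagonal terms are independent, and the terms with $j<l$ are centered and orthogonal. So this sum has variance $O(1/m+1/p)$ and tends to $v$ in probability. The martingale central limit theorem [7, Corollary 3.1], which requires this convergence and the Lindeberg condition, gives the first claim. The fourth moment bound gives both the Lindeberg condition and the second claim. ∎

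### 4.2 Likelihood ratio calculation

By Hoeffding's inequality, $\sigma_i(a)=(n/p)(1+o(1))$ uniformly in $a$ and $i\le m$, outside an event of probability $O(pe^{-\sqrt n/C})$. Therefore (7) and (8) give
$$\nu_i(a)=\pi_i(a)\{1-pM_i(a)/n\}+R_i''(a),\qquad\sum_{i\le m}pE|R_i''|^2\to0.$$
Summing the first equation over $a$ shows that $(p\langle\pi_i,M_i\rangle/n)^2\le p|R_i''|^2$. With $\zeta_i(a)=-(p/n)\langle e(a)-\pi_i,M_i\rangle$, it follows that
$$\sum_{i\le m}pE|\nu_i-\pi_i(1+\zeta_i)|^2\to0.\tag{10}$$

Define an auxiliary law $P^\circ$ under which $\mathcal T$ has its true distribution. The $i$-th label has conditional distribution $\pi_i(1+\zeta_i)$ as long as all earlier label counts are at most $\sqrt\theta\,n/p$, and $\pi_i$ otherwise. In the first case $|\zeta_i|\le C\sqrt\theta$ and $\sum_a\pi_i(a)\zeta_i(a)=0$, so the law is well defined.

For both $\hat A$ and $A$, each count is dominated by a binomial$(m,C/p)$ variable. Since $\sqrt\theta\,n/p\gg n^{1/6}$, the restriction fails with probability $O(pe^{-n^{1/6}})$. By (2) and (10), $P^\circ$ is within $o(1)$ of the law of $(\mathcal T,\hat A)$.

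With probability tending to one, the density of $P^\circ$ relative to the law of $(\mathcal T,A)$ is $\prod_i(1+\Delta_i)$, where
$$\Delta_i=-\frac pn\sum_{j<i}\langle e(A_i)-\pi_i,e(A_j)-\pi_j\rangle.$$
Apply Lemma 3 conditionally on the $W_j$'s, with $x_j=(U_j,V_j)$. Each inner product equals $1\{A_i=A_j\}+O(1/p)$. Since $\max_{j\le m}|W_j-w_0|\to0$ in probability, its conditional second moment is $(I_X+o_p(1))/p$, uniformly in $i,j$. The logarithm of the density is therefore
$$\sum_i\Delta_i-v_X/2+o_p(1),\qquad v_X=\tau I_X/2.$$

Next we express this through the labels alone. Put $\xi_j=e(A_j)-\Pi(W_j)$. Then
$$\sum_i\Delta_i=-\frac pn\sum_{j<i}\langle\xi_i,\xi_j\rangle+O_p(\theta),\tag{11}$$
because the difference consists of fewer than $m^2$ conditionally orthogonal terms of size $O(1/n)$.

Let $H_X$ be the quadratic form in (11) with $\Pi(\hat F_Z(Z_j))$ in place of $\Pi(W_j)$. After our renumbering, $\hat F_Z(Z_j)$ is nonrandom, so $H_X$ depends only on $A_1,\ldots,A_m$. The replacement changes each coordinate by $O_p(n^{-1/2}/p)$, uniformly. It therefore changes the form by $O_p(\theta^{3/2}+\theta^2)$.

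Define $H_Y$ and $v_Y$ similarly. The product of the $X$ and $Y$ inner products for one pair $(i,j)$ has conditional mean $O(p^{-2})$. Lemma 3, applied to linear combinations, shows that $H_X$ and $H_Y$ have independent limits $N(0,v_X)$ and $N(0,v_Y)$ under the true labels.

### 4.3 Combination of the two responses

Put $\Lambda_X=e^{H_X-v_X/2}$ and $\Lambda_Y=e^{H_Y-v_Y/2}$. The density of $P^\circ$ has mean one and converges in distribution to a variable with mean one. It is thus uniformly integrable, and it differs from $\Lambda_X$ by $o_p(1)$.

Let $P_2,P_1,P_0$ be the laws of $(W,\hat A,\hat B)$, $(W,A,\hat B)$ and $(W,A,B)$. For fixed $b,b'>0$, we obtain
$$\|P_2-(\Lambda_X\wedge b)P_1\|_1\le\epsilon(b)+o(1),\qquad\|P_1-(\Lambda_Y\wedge b')P_0\|_1\le\epsilon(b')+o(1),$$
where $\epsilon(b)\to0$ as $b\to\infty$. Consequently,
$$\|P_2-(\Lambda_X\wedge b)(\Lambda_Y\wedge b')P_0\|_1\le\epsilon(b)+b\epsilon(b')+o(1).\tag{12}$$
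This also holds with $W$ removed, since the $\Lambda$'s depend only on the labels. Let $n$, $b'$ and $b$ tend to infinity, in this order. With $v=v_X+v_Y$ and $\mathcal N$ standard normal,
$$d_{TV}(\hat S,S)\to\tfrac12E|e^{\sqrt v\mathcal N-v/2}-1|=2\Phi(\sqrt v/2)-1.$$
This proves (a).

For (b), note that $|\xi_j|^2=1+O(1/p)$. With the true labels and either set of weights, the statistic equals
$$\frac{2\sqrt p}{\sum_j\omega_j^2}\sum_{j<i}\omega_i\omega_j\langle\xi_i,\xi_j\rangle+O(p^{-1/2}).$$
Lemma 3 gives the limit $N(0,2I_X)$, which proves the claim for $\tilde Q$.

For the weights $\hat\omega_j$, the convergence is joint with $(H_X,H_Y)$. The limiting covariance with $H_Y$ is zero, and that with $H_X$ is
$$-\lim\frac{\sqrt p\,I_X}{n\sum_j\hat\omega_j^2}=-\frac{\sqrt\tau\,I_X}{2\int k^2}.$$
By (12), the limit for $\hat Q$ is obtained by tilting this Gaussian law with $e^{H_X+H_Y-v/2}$. The tilt shifts the mean by the covariance above and leaves the variance unchanged. ∎

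## 5 Proof of Theorem 3

### 5.1 Construction and expansion

Choose a smooth $\chi$ with $\int_0^1\chi=0$ that equals one on a small interval $\mathcal W$ around $w_0$. Let $(X,Y,Z)$ have the density
$$c(u,v,w)=1+\phi(u)\chi(w),\qquad\phi(u)=\varepsilon\sum_{l\ge0}2^{-l\beta}\cos(2\pi2^lu)$$
on the unit cube. The marginals are uniform, and $Y$ is independent of $(X,Z)$. The Weierstrass function $\phi$ is Hölder of order $\beta$. Fix $\varepsilon>0$ so small that $|c-1|\le1/2$ and the constants in (A2) are at most one.

Let $\kappa\le q$ be a power of two, to be chosen later, and take
$$g(u,v)=g(u)=\sin(2\pi\kappa\lceil pu\rceil/p).$$
This step function has total variation at most $4\kappa$. Put $\Psi(u)=\int_0^ug$ and $\mu=\int g(1+\phi)=g_1(u_0)$. Write $\phi=\phi_1+\phi_2$, where $\phi_1$ contains the terms with $2^l\le q$. Then $|\phi_1'|\le Cq^{1-\beta}$ and $|\phi_2|\le Cq^{-\beta}$.

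**Lemma 4** *There is a smooth $\Omega$, bounded uniformly in $\kappa$ and $q$, with the following property. If $G$ is the CDF of a law on $(0,1]$, $\alpha(u)=G(u)-u$ and $D=\sup|\alpha|$, then*
$$\int\phi_1\,d(\Psi\circ G)-\int\phi_1g=\pi\varepsilon\kappa^{1-\beta}\int\alpha-\int\Omega\,d\alpha+O(\kappa q^{-\beta}D(1+qD)).$$

*Proof.* By integration by parts, the left side is $-\int\phi_1'(\Psi\circ G-\Psi)$. We have
$$\Psi(G(u))-\Psi(u)=\sin(2\pi\kappa u)\alpha(u)+O(\kappa D(1/p+D)).$$
The product formula for sines gives $-\phi_1'(u)\sin(2\pi\kappa u)=\pi\varepsilon\kappa^{1-\beta}+\Omega'(u)$, where $\Omega$ is a sum of sines. Every nonzero frequency $|2^l\pm\kappa|$ is at least $2^{l-1}$, so the corresponding coefficient of $\Omega$ is $O(2^{-l\beta})$. Thus $\Omega$ is bounded. Integrating $\int\Omega'\alpha$ by parts completes the proof. ∎

Write $\hat U_j=\hat G(U_j)$, and let $O_4(\cdot)$ denote a bound in $L^4$. The total variation bound on $g$ gives
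$$\frac1n\sum_{j=1}^ng(\hat U_j)(1+\phi_1(U_j))=\int g+\int\phi_1\,d(\Psi\circ\hat G)+O(\kappa/n).$$
With $D=\sup_u|\hat G(u)-u|$, each cell boundary separates $U_j$ from $\hat U_j$ for at most $nD+1$ indices. Hence $n^{-1}\sum_j|g(\hat U_j)-g(U_j)|\le4\kappa(D+1/n)$, and
$$\frac1n\sum_{j=1}^ng(\hat U_j)\phi_2(U_j)=\int g\phi_2+O_4(n^{-1/2}(1+\kappa q^{-\beta})).$$

For $G=\hat G$, we have $\int\alpha=1/2-\bar U$, where $\bar U$ is the sample mean. Both $\int\Omega\,d\alpha$ and $D(1+qD)$ are $O_4(n^{-1/2})$.

Let $\bar g$ be the average of $g(\hat U_j)$ over the observations with $W_j\in\mathcal W$, or zero if there are none. Given the $U_j$'s, the events $W_j\in\mathcal W$ are independent with probabilities $|\mathcal W|(1+\phi(U_j))$. Thus
$$\bar g=\frac1n\sum_jg(\hat U_j)(1+\phi(U_j))+O_4(n^{-1/2}).$$
Combining these expansions with Lemma 4 yields
$$T:=\sqrt m(\bar g-\mu)=\sqrt\theta\,\kappa^{1-\beta}\left\{\pi\varepsilon\sqrt n(1/2-\bar U)+O_4(\kappa^{\beta-1}+(\kappa/q)^\beta)\right\}.\tag{13}$$

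Except with exponentially small probability, at least $n|\mathcal W|/2$ observations have $W_j\in\mathcal W$, and they include the whole window. On this event, two facts hold.

(i) Given the $W_j$'s, the values $g(U_j)$ in the window are IID with mean $\mu$.

(ii) Given all the $U_j$'s, the set $\{j:W_j\in\mathcal W\}$ and the other $W_j$'s, the window is an ordered simple random sample from that set.

Both facts follow from $\chi=1$ on $\mathcal W$.

### 5.2 Lower bound calculation

*Proof of (a).* Let $\kappa$ be the largest power of two with $\sqrt\theta\,\kappa^{1-\beta}\le\eta$, where $\eta>0$ is fixed. Then $\kappa\to\infty$ and $(\kappa/q)^{1-\beta}\le\eta/\rho$. For sufficiently small $\eta$, (13) gives $\liminf ET^2>0$ and $ET^4=O(1)$.

Take two disjoint parts of the window, each of size $\lfloor m/2\rfloor$. Let $T_1$ and $T_2$ be $\sqrt m$ times the averages of $g-\mu$ on these parts. For $S$, (i) gives $ET_1T_2=o(1)$. For $\hat S$, (ii) gives $ET_1T_2=ET^2+O(\theta)+o(1)$.

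In both cases $E(T_1T_2)^2=O(1)$, by Hoeffding's inequality for sampling with or without replacement. The Cauchy–Schwarz inequality bounds the difference of the two expectations by $C\,d_{TV}(\hat S,S)^{1/2}$. This proves (a).

*Proof of (b).* Choose $\kappa=o(q)$ with $\sqrt\theta\,\kappa^{1-\beta}\to\infty$. Since $\sqrt n(1/2-\bar U)$ has a nondegenerate normal limit, (13) gives $|T|\to\infty$ in probability. By (ii), $\hat g_1(u_0)=\bar g+O_p(m^{-1/2})$.

For small $h$, the weights $\tilde\omega_j$ vanish unless $W_j\in\mathcal W$. So $\tilde g_1(u_0)$ has conditional mean $\mu$ and conditional variance at most $\sum_j\tilde\omega_j^2=O_p(1/m)$. This proves (b).

*Proof of (c).* For $0\le s\le1/2$, put $F_s(x)=x+sx(1-x)$. Let $P_s$ be the distribution with density $F_s'(x)\{1+\phi(x)\chi(z)\}$ on the unit cube.

Since $\phi$ has integral zero and is symmetric about $1/2$, we have $\int\phi F_s'=0$. Thus $X$ has CDF $F_s$, while $Y$ and $Z$ are uniform. The copula density is $1+\phi(F_s^{-1}(u))\chi(w)$, which satisfies (A1), (A2) and conditional independence. The likelihood ratio to $s=0$ is $F_s'(x)$, so the laws of the full samples are within $Cs\sqrt n$.

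Take $\kappa$ as in (b). Under $P_s$, fact (i) holds with mean
$$\mu_s=\int g+\int\phi\,d(\Psi\circ F_s).$$
The contribution of $\phi_2$ to $\mu_s-\mu$ is at most $Cq^{-\beta}\int|g(F_s)F_s'-g|\le C\kappa q^{-\beta}s$. Lemma 4 with $G=F_s$ therefore gives, uniformly for $s\le n^{-1/2}$,
$$\mu_s-\mu=s\kappa^{1-\beta}\{\pi\varepsilon/6+o(1)\}.$$

Choose $t_n\to0$ with $t_n\sqrt\theta\,\kappa^{1-\beta}\to\infty$. Fix an integer $l_0$ and put $s_l=lt_n/\sqrt n$ for $l=1,\ldots,l_0$. Then $\sqrt m|\mu_{s_l}-\mu_{s_{l'}}|\to\infty$ for $l\ne l'$. Using the window average of $g$, we obtain disjoint sets $\mathcal A_l$ with $P_{s_l}(S\in\mathcal A_l)\to1$.

The laws of $S'$ under these $l_0$ distributions are within $o(1)$ of each other. Hence $P_{s_l}(S'\in\mathcal A_l)\le1/l_0+o(1)$ for some $l$, and the supremum in (c) is at least $1-1/l_0-o(1)$. Since $l_0$ is arbitrary, (c) follows. ∎

## 6 Conclusion

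Under (A1)–(A3), with $\beta>0$ and the condition $nh^4\to\infty$ of [10], the empirical and true CDF transforms give equivalent cell labels in a kernel window, for all distributions in the class, exactly when $p=o(h^{-\gamma})$. For $\beta\le3/4$, no procedure has a better exponent. For $\beta>3/4$, the restriction $p=o(h^{-2})$ is necessary for each distribution in the class, and randomized ranks relax it.

The lower bounds concern the joint law of the labels and the particular statistics in Theorems 2 and 3. They do not show that the maximal correlation statistic of [9] changes its own limit at the same threshold.

## References

[1] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *Advances in Cryptology – CRYPTO 2019*, 2019.

[2] C. B. Bell and K. A. Doksum. Some new distribution-free statistics. *The Annals of Mathematical Statistics*, 36:203–214, 1965.

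[3] F. A. Bugni, I. A. Canay, and D. Kim. Approximating an ideal experiment with induced order statistics. arXiv:2603.07255, 2026.

[4] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8:745–764, 1980.

[5] E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes–Monograph Series*, 57:266–275, 2009.

[6] P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, 14:1–16, 1984.

[7] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[8] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[9] T.-M. Huang. Testing conditional independence using maximal nonlinear conditional correlation. *Annals of Statistics*, 38(4):2047–2091, 2010.

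[10] T.-M. Huang. 轉換資料的核迴歸估計量的漸進分布 (Asymptotic distributions of kernel regression estimators for transformed data). Report NSC 100-2118-M-004-006, National Chengchi University, 2012.

[11] O. Johnson, L. Gavalakis, and I. Kontoyiannis. Relative entropy bounds for sampling with and without replacement. arXiv:2404.06632, 2024.

[12] D. Radulović, M. Wegkamp, and Y. Zhao. Weak convergence of empirical copula processes indexed by functions. *Bernoulli*, 23:3346–3384, 2017.

[13] A. J. Stam. Distance between sampling with and without replacement. *Statistica Neerlandica*, 32:81–91, 1978.

[14] W. Stute. Asymptotic normality of nearest neighbor regression function estimates. *Annals of Statistics*, 12:917–926, 1984.
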